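# A Staircase of Efficiency Bounds for Nonparametric Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately a linear functional of the structural function can be recovered in nonparametric instrumental variable quantile regression (IVQR). We use the polynomial-tail densities of Feng et al. (2026) and suppose that the Hölder-smooth structural function is known to within $n^{-\kappa}$. For sufficiently smooth densities, we find the minimax length of an equal-tailed confidence interval, including its constant. It is the value of a convex program, and a two-stage interval attains it. No completeness, link or source condition is needed. For $1/(2k+2)<\kappa<1/(2k)$, the optimal variance is that of the best moment that is Neyman orthogonal to order $k$. The classical efficiency bound is only the first step of this staircase. In one point-identified design, the next two steps are 28 and 873 times as high. For smooth densities that are analytic in the outcome, the steps diverge. Then no nonzero smoothly weighted functional is uniformly root-$n$ estimable over a Hölder ball, whatever the number of instruments.

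## 1 Introduction

When a covariate responds to unobserved shocks, regression quantiles no longer describe its structural effect. IVQR (Chernozhukov and Hansen, 2005) recovers that effect from an outside source of variation. With outcome $y\in\mathbb R$, covariate $x\in\mathbb R^d$, instrument $z\in\mathbb R^p$ and level $\tau\in(0,1)$, the structural function $f_0$ solves

$$\mathcal Tf_0(z)=\tau,\qquad \mathcal Tf(z):=P(y\le f(x)\mid z).\tag{1}$$

Applications often report a weighted average or a weighted average derivative of $f_0$. After integration by parts, both take the form $\theta(f)=\int w(x)f(x)\,dx$. We take the weight $w$ to be known, integrable and nonzero.

Estimators of $f_0$ include those of Horowitz and Lee (2007) and Chen and Pouzo (2012), and the diffusion-based estimator of Feng et al. (2026). The last paper bounds the excess risk $\mathbb E|\mathcal T\widehat f(z)-\tau|^2$ and proposes inference by cross-fitting and Neyman orthogonalization as a next step. The usual benchmark for such inference is the semiparametric efficiency bound, obtained by Severini and Tripathi (2012) for mean regression and by Chen, Pouzo and Powell (2019) for IVQR. That bound depends on $\mathcal T$ only through its derivative. Orthogonalization reaches it when $f_0$ is estimated to accuracy $o(n^{-1/4})$, which an excess-risk bound does not provide.

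Less is known at lower accuracy. Mackey, Syrgkanis and Zadik (2018) show that orthogonality of order $k$ is sufficient for nuisance errors $o(n^{-1/(2k+2)})$. Balakrishnan, Kennedy and Wasserman (2023) and Jin, Mackey and Syrgkanis (2025) prove lower bounds around a pilot estimate in other models. Their bounds concern rates and impose no smoothness on the nuisance. For linear inverse problems, Graham and Rotnitzky (2026) trace failures of local inference to unbounded or nonunique solutions. For the Darcy problem, Liu, Chang and Hu (2026) show that a functional can be regular at one point and still have a slow minimax rate.

In this work, we obtain the exact bound for IVQR. Against a smooth density, a rapidly oscillating function acts like a randomized one, and randomization makes (1) linear over a convex set. We show that enough oscillation fits inside a Hölder ball of any fixed order. The local moments of the oscillation then become additional nuisance functions, each of which can raise the variance.

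Replacing randomization by oscillation is classical (Dvoretzky, Wald and Wolfowitz, 1951; Gamkrelidze, 1978). Once the problem is convex, we use the duality and bias-aware intervals of Donoho (1994) and Armstrong and Kolesár (2018). The resulting moments resemble the projected scores of Waterman and Lindsay (1996).

### 1.1 Contributions

- We derive the asymptotic minimax length of an equal-tailed confidence interval for $\theta(f_0)$, with its constant, whether or not the rate is root-$n$. The lower bound keeps the instrument's strength fixed and known. The matching interval learns it from data.
- We show that higher-order orthogonality is necessary as well as sufficient, and compute its exact cost. Consequently, at every smooth law that is analytic in $y$, the guarantee of Feng et al. cannot be extended to locally uniform root-$n$ inference, even when the classical bound is finite.

### 1.2 Notations

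Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu(x)=\langle x\rangle^{-\alpha}$, where $\alpha$ is the tail index. Put $\bar d=d+p+1$ and $\sigma^2=\tau(1-\tau)$. The Hölder norm $\|\cdot\|_{C^\beta}$ controls the derivatives of order below $\beta$ and the Hölder seminorm, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. The norm of $L^2(P_z)$ is $\|\cdot\|$, and $\|\cdot\|_n$ is its empirical version. The notation $\widetilde O$ hides logarithmic factors.

Fix $\gamma\in(0,1/2)$. With $\Phi$ the standard normal distribution function, set

$$c_\gamma=\Phi^{-1}(1-\gamma),\qquad \epsilon_n=2c_\gamma\sigma/\sqrt n .$$

### 1.3 Paper Organization

Section 2 constructs the interval. Section 3 states the results and outlines the argument. Section 4 evaluates the bounds in two designs, and Section 5 concludes. Full proofs follow in the Supplementary Material.

## 2 Method

Suppose that a *pilot* $\bar f$ is given with $\|f_0-\bar f\|_\infty\le\delta_n:=n^{-\kappa}$, where $0<\kappa<1/2$. We call $\{|y-\bar f(x)|\le\delta_n\}$ the *band*. Let $\mathcal G$ be the set of measurable $g$ with $|g|\le\delta_n$, and define

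$$\pi(x,e,z)=p(x,\bar f(x)+e\mid z),\qquad \Delta g(z)=\mathcal T(\bar f+g)(z)-\mathcal T\bar f(z)=\int\!\!\int_0^{g(x)}\pi(x,e,z)\,de\,dx .$$

For $q\in L^2(P_z)$, put

$$Q_q(x,e)=\mathbb E[q(z)\pi(x,e,z)],\qquad R_q(x,t)=\int_0^t\{w(x)-Q_q(x,e)\}\,de .$$

Fubini's theorem gives

$$\theta(g)-\mathbb E[q\,\Delta g]=\int R_q(x,g(x))\,dx .\tag{2}$$

Since $\Delta(f_0-\bar f)=\tau-\mathcal T\bar f$, the mean of

$$\widehat\theta(q)=\theta(\bar f)+\frac1n\sum_{j=1}^n q(z_j)\{\tau-\mathbf I(y_j\le\bar f(x_j))\}$$

falls short of $\theta(f_0)$ by an amount between

$$b_-(q)=\int\min_{|t|\le\delta_n}R_q(x,t)\,dx\qquad\text{and}\qquad b_+(q)=\int\max_{|t|\le\delta_n}R_q(x,t)\,dx .$$

Write $b=b_+-b_-$. The best length obtainable by allowing for this bias and for sampling error is

$$L_n(P)=\inf_{q\in L^2(P_z)}\{b(q)+\epsilon_n\|q\|\}.\tag{3}$$

We estimate the solution of (3) from two independent samples, $\mathcal D_1$ of size $\tilde n=\lceil n/\log n\rceil$ and $\mathcal D_2$ of size $n$.

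**Stage I: Learning the conditional density.** Let $\beta_f$ be the smoothness of the density and $s=\tilde n^{-1/(2\beta_f+\bar d)}$. Take a bounded, compactly supported kernel $H$ on $\mathbb R^{d+1}$ that reproduces polynomials of degree below $\beta_f$. For each $(x,y)$, regress

$$s^{-d-1}H\big(\{(x_i,y_i)-(x,y)\}/s\big)$$

by least squares on piecewise polynomials in $z_i$ of degree below $\beta_f$. The pieces are cubes of side $s$ covering $[-\log n,\log n]^p$. Truncate the fit at $\pm C\mu(x)$, a known bound on the regression function, to obtain $\widehat p(x,y\mid z)$.

**Stage II: Choosing the moment.** Identify $q$ with its values at the instruments in $\mathcal D_2$. Define $\widehat b_\pm$ and $\widehat b$ by replacing $p(x,y\mid z)$ with its estimate and $\mathbb E$ with the average over these instruments.

**Algorithm 1.**

1. Compute $\widehat p$ from $\mathcal D_1$.
2. Let $\widehat q$ minimize $\widehat b(q)+\epsilon_n\|q\|_n$ subject to $\max_j|q(z_j)|\le\sqrt n\,\|q\|_n/\log n$.
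3. Return $[\widehat\theta_-,\widehat\theta_+]$, where $\widehat\theta_\pm=\widehat\theta(\widehat q)+\widehat b_\pm(\widehat q)\pm\epsilon_n\|\widehat q\|_n/2$.

## 3 Theory

Our objective is to show that no procedure improves on (3).

**Assumption 3.1.** The conditional density is $p(x,y\mid z)=\langle(x,y)\rangle^{-\alpha}\varphi(x,y,z)$, where $\alpha>d+3$, $\beta_f\ge1$, $\|\varphi\|_{C^{\beta_f}}<A$ and $\inf\varphi>1/A$. The instrument has a density bounded by $\exp(-c_Z|z|^2/2)$.

**Assumption 3.2.** The structural function $f$ solves (1), with $\|f\|_{C^{\beta_q}}\le B$ for some $\beta_q\ge1$, and $\|f-\bar f\|_\infty\le\delta_n$. The pilot satisfies $\|\bar f\|_{C^{\beta_q}}<B$.

**Assumption 3.3.** A reference law $P_0$, with factor $\varphi_0$, satisfies Assumption 3.1 and $\mathcal T\bar f=\tau$. For some $\beta\ge\beta_f$, the functions $\varphi_0$, $\bar f$ and $w/\mu$ belong to $C^\beta$.

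**Remark 3.1.** The density and Hölder conditions are those of Feng et al., with strict inequalities to leave room for perturbation. We omit their condition on the kernel-smoothed solution, and return to it in Section 4.2. The band is side information, so a lower bound that allows it also holds without it.

Let $\mathcal M_n$ be the set of pairs $(P,f)$ satisfying Assumptions 3.1–3.2. Let $\mathcal M_n(P_0)$ contain those pairs for which $P$ has the same instrument law as $P_0$ and the same conditional density on the band. Both $\Delta$ and $L_n$ are constant over $\mathcal M_n(P_0)$.

An interval is *valid* over a set of pairs if each of $P(\widehat\theta_->\theta(f))$ and $P(\widehat\theta_+<\theta(f))$ is at most $\gamma+o(1)$, uniformly over that set. It may use all $n+\tilde n$ observations.

**Theorem 3.1 (Minimax length).** Fix $\eta\in(0,1)$.

(a) Suppose Assumption 3.3 holds and $\kappa>\beta_q/(2\beta_q+2\beta)$. There is $c=c(\eta,\gamma)>0$ such that every interval valid over $\mathcal M_n(P_0)$ satisfies

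$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n(P_0)}P\{\widehat\theta_+-\widehat\theta_-\ge(1-\eta)L_n(P_0)\}\ge c .$$

(b) Suppose $\alpha>2d$ and $\kappa>\bar d/(4\beta_f+2\bar d)$. Then the interval of Algorithm 1 is valid over $\mathcal M_n$, and

$$\sup_{\mathcal M_n}P\{\widehat\theta_+-\widehat\theta_->(1+\eta)L_n(P)\}\to0 .$$

Both lower limits on $\kappa$ tend to zero as the density becomes smoother. To evaluate $L_n(P_0)$, define

$$V_k=\sigma^2\inf\big\{\|q\|^2:\ Q_q(\cdot,0)=w,\ \ \partial_e^jQ_q(\cdot,0)=0\ \text{ for }1\le j<k\big\},\tag{4}$$

with $\inf\emptyset=\infty$. By (2), the constraints say that the moment $\theta(f)+\mathbb E[q(z)\{\tau-\mathbf I(y\le f(x))\}]$ is orthogonal to order $k$ at $\bar f$. The value $V_1$ is the classical bound for a known weight.

**Theorem 3.2 (Staircase).** Suppose Assumption 3.3 holds with $\beta\ge k$, and $1/(2k+2)<\kappa<1/(2k)$. Then

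$$\sqrt n\,L_n(P_0)\longrightarrow 2c_\gamma\sqrt{V_k}\in(0,\infty].$$

**Corollary 3.1 (Analytic laws).** Suppose Assumption 3.3 holds for every $\beta$. Suppose also that, for each $x$, the map $y\mapsto p_0(x,y\mid\cdot)\in L^2(P_z)$ is real analytic on $\mathbb R$. Then $V_k\to\infty$. Moreover, in the model without the band restriction, no estimator of $\theta(f)$ is uniformly root-$n$ consistent over any $C^{\beta_f}\times C^{\beta_q}$ neighborhood of $(\varphi_0,\bar f)$.

**Remark 3.2 (Reading the steps).** Under the conditions of Theorems 3.1(a) and 3.2, suppose $\sqrt n\{\widehat\theta-\theta(f)\}$ tends to $N(0,V)$ uniformly over $\mathcal M_n(P_0)$. Applying the theorems to its Wald interval gives $V\ge V_k$.

The steps are caused by nonlinearity. If $\pi$ does not depend on $e$ near zero, then $\Delta$ is linear, as in mean regression, and $V_k=V_1$ for every $k$.

**Remark 3.3 (Excess risk and smoothing).** The proof of Theorem 3.1(a) produces a Hölder function with excess risk $O(1/n)$ whose functional is wrong by almost $L_n$. Thus even a parametric excess-risk bound would not remove the obstruction.

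Feng et al. use the smoothed operator $\mathcal T_hf=\int\mathcal T(f+hu)K(u)\,du$, where $K$ is a symmetric density on $[-1,1]$. Suppose $\mathcal T_hf_h=\tau$ under $P_0$ and $\|f_h-\bar f\|_\infty+h\le\delta_n$. Averaging (2) over $g=f_h-\bar f+hu$ shows that $|\theta(f_h)-\theta(\bar f)|\le b(q)$ for every $q$. Hence

$$L_n(P_0)\ge|\theta(f_h)-\theta(\bar f)| .\tag{5}$$

The smoothing bias therefore also limits procedures that do not smooth.

### 3.1 Proof sketch of Theorem 3.1

Let $S$ be the convex hull of the pairs $(\theta(g)-\theta(g'),\,\Delta g-\Delta g')$ with $g,g'\in\mathcal G$. It contains the origin. By Assumption 3.1,

$$\|r\|_{C^{\beta_f}}\lesssim\delta_n\qquad\text{for all }(t,r)\in S.\tag{6}$$

**Dualize the length.** The program (3) equals the largest change in $\theta$ that randomized functions can hide below the noise level.

**Lemma 3.1.** Let $\nu$ be any probability law for $z$, and compute $b$ under $\nu$. For $\epsilon>0$,

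$$\omega_\nu(\epsilon):=\inf_q\{b(q)+\epsilon\|q\|_{L^2(\nu)}\}=\sup\{t:(t,r)\in S,\ \|r\|_{L^2(\nu)}\le\epsilon\}.$$

The supremum is attained on the closure of $S$. Also, $\omega_\nu(a\epsilon)\le a\,\omega_\nu(\epsilon)$ for $a\ge1$, and $L_n\gtrsim n^{-1/2}$.

**Remove the randomization.** The error must be $o(n^{-1/2})$, far below the amplitude $\delta_n$, while the Hölder norm stays small. We achieve this by matching moments exactly. For an integer $m\ge1$ and measurable $g:[0,1]^d\to[-1,1]$, let

$$M(g)=\Big(\int u^i g(u)^j\,du\Big)_{|i|<m,\ 1\le j\le m}.$$

Let $\mathcal C$ be the closed convex hull of these vectors, and fix $v^\circ$ in its relative interior.

**Lemma 3.2.** For each $\eta\in(0,1)$ there is $C_\eta<\infty$ with the following property. For every $v\in\mathcal C$, some $g\in C_c^\infty((0,1)^d)$ satisfies

$$|g|\le1,\qquad \|g\|_{C^{\beta_q}}\le C_\eta,\qquad M(g)=(1-\eta)v+\eta v^\circ .$$

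**Lemma 3.3.** Under the conditions of Theorem 3.1(a), for every $(t,r)\in S$ there are $g,g'\in\mathcal G$ with $C^{\beta_q}$ norms $o(1)$ such that

$$|\theta(g)-\theta(g')-(1-\eta)t|+\|\Delta g-\Delta g'-(1-\eta)r\|_\infty=o(n^{-1/2}).$$

Both error terms are uniform over $S$.

Moving probability between the two sides of the band turns $\bar f+g$ and $\bar f+g'$ into structural functions of two nearby laws. Testing between these laws gives part (a).

**Bound the first-stage error.** The density is needed only on the band, so its estimation error is multiplied by $\delta_n$. Put $\mathcal E(z)=\iint_{\rm band}|\widehat p-p|(x,y\mid z)\,dx\,dy$.

**Lemma 3.4.** Under the conditions of Theorem 3.1(b), the following hold uniformly over $\mathcal M_n$. First, $\|\mathcal E\|_n=o_P(n^{-1/2})$. Second, with probability tending to one, every $(t,r)\in S$ satisfies

$$\|r\|\le(1+o(1))\|r\|_n+o(n^{-1/2}).$$

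Lemmas 3.1 and 3.4, with a normal approximation, give part (b).

## 4 Analytical Studies

In both designs, $\bar f=0$ and $z$ is standard normal. The function $\tanh$ acts coordinatewise. We take $w/\mu$ to have bounded derivatives of all orders, so Assumption 3.3 holds for every $\beta$.

### 4.1 A Student Location Design

Let $p=d$ and $\tau=1/2$, and take

$$p_0(x,y\mid z)\propto(1+|x-\tanh z|^2+y^2)^{-\alpha/2}.$$

Symmetry in $y$ gives $V_1=V_2$. For $w(x)=\mathbb E\,p_0(x,0\mid z)$, the choice $q=1$ is feasible. Integrating the constraint over $x$ forces $\mathbb Eq=1$, so $V_1=V_2=1/4$.

For any nonzero $w$, choose $\xi$ at which its Fourier transform $\mathcal Fw(\xi)$ is nonzero. Translation in $x$ gives

$$\int e^{i\xi^\top x}R_q(x,t)\,dx=\mathcal Fw(\xi)\,t-a_qG(t),\qquad G'(t)=\int e^{i\xi^\top x}\langle(x,t)\rangle^{-\alpha}dx,$$

where $a_q$ is a complex number and $G$ is odd. Negative powers of $\langle x\rangle$ are Gaussian scale mixtures, so $G'(0)>0$ and $G'''(0)<0$.

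The linear functional $F\mapsto F(\delta_n)G(\delta_n/2)-F(\delta_n/2)G(\delta_n)$ annihilates $G$ and has norm $O(\delta_n)$. Its value at $F(t)=t$ has exact order $\delta_n^4$. Since $b(q)\ge\int\max_t|R_q(x,t)|\,dx$, it follows that $b(q)\gtrsim\delta_n^3$ uniformly in $q$.

Thus $L_n\gtrsim n^{-3\kappa}$. Because $\kappa>0$ is arbitrary, no estimator converges at a polynomial rate uniformly over the Hölder ball.

### 4.2 An Instrument That Shifts the Scale

Let $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R$ and $1/\lambda=\{1+\Phi(z_2)\}/2$. The scale $1/\lambda$ is uniform on $[1/2,1]$. For $|y|\le B$ and a small constant $c_0>0$, set

$$p_0(x,y\mid z)=a(x,z_1)\,\lambda e^{\lambda y},\qquad a(x,z_1)=c_0\,\mu(x-\tanh z_1).$$

Outside this strip, pass to $c_0\langle(x,y)\rangle^{-\alpha}$ by a smooth cutoff in $y$. Then add multiples of two smooth, compactly supported densities, one below the strip and one above it. Choose the multiples, as functions of $z$, so that $\{y\le0\}$ and $\{y>0\}$ have masses $\tau$ and $1-\tau$.

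**Identification.** Suppose $\Delta g=\Delta g'$, and fix $\lambda\in(1,2)$. The analytic function $\mu*(e^{\lambda g}-e^{\lambda g'})$ vanishes on $(-1,1)^d$, hence everywhere. By Wiener's theorem, convolution with an integrable kernel whose Fourier transform has no zeros is injective on bounded functions. Thus $g=g'$ almost everywhere, and every law in $\mathcal M_n(P_0)$ has a unique solution in the band.

**Efficiency bounds.** Take $w(x)=\mathbb E\,a(x,z_1)$. Let $q_1(z_1)$ be the minimum-norm solution of $\mathbb E[q_1a(x,z_1)]=w(x)$.

Suppose $q$ is feasible in (4) and $U$ is a polynomial of degree below $k$. Then $\mathbb E[q\lambda U(\lambda)\mid z_1]$ solves the equation for $q_1$ with right side $U(0)w$. Cauchy–Schwarz gives

$$\|q\|^2\ge\|q_1\|^2\,\frac{U(0)^2}{\mathbb E[\lambda^2U(\lambda)^2]},\qquad \mathbb E[\lambda^2U(\lambda)^2]=2\int_1^2U^2 .$$

If $U_*$ is the reproducing kernel at zero for this inner product, then $q=q_1\lambda U_*(\lambda)$ is feasible and attains equality. Expanding in Legendre polynomials $\mathrm{Le}_j$ yields

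$$V_k=V_1\sum_{j<k}(2j+1)\,\mathrm{Le}_j(3)^2 .$$

| Pilot exponent $\kappa$ | $(1/4,1/2)$ | $(1/6,1/4)$ | $(1/8,1/6)$ | $(1/10,1/8)$ |
|---|---|---|---|---|
| Optimal variance divided by $V_1$ | 1 | 28 | 873 | 28,656 |

**Constant scale.** Now set $\lambda\equiv1$. Identification and $V_1<\infty$ still hold. For the pairs $(P,f)$ used to prove Theorem 3.1(a), and all small $h$, the function

$$f_h=f-\log\int e^{hu}K(u)\,du$$

lies in the Hölder ball and solves $\mathcal T_hf_h=\tau$. These pairs therefore also satisfy the smoothed-solution assumption of Feng et al. Taking $h=\delta_n/2$ in (5) gives $L_n\gtrsim n^{-2\kappa}$, which again rules out every uniform polynomial rate.

## 5 Conclusion

Near a smooth law, inference in nonparametric IVQR is governed by a convex program. Its value equals the classical bound when the structural function is known to better than $n^{-1/4}$, and can rise at each of $n^{-1/4},n^{-1/6},n^{-1/8},\dots$. This fixes how much orthogonalization can add to an excess-risk guarantee.

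The bounds are worst-case statements over the band, so they do not exclude better behavior at individual laws. We have not shown that the restrictions on $\kappa$ in Theorem 3.1 are necessary. Without a pilot, our results give lower bounds but not the exact minimax rate.

## Supplementary Material

### S.1 Proof of Lemma 3.1

The function $R_q(x,t)$ is measurable in $x$ and continuous in $t$, so its smallest maximizer and minimizer in $t$ are measurable. By (2),

$$b(q)=\sup_{(t,r)\in S}\{t-\mathbb E_\nu[qr]\}.$$

Writing $\bar S$ for the closure of $S$ in $\mathbb R\times L^2(\nu)$, we get

$$\omega_\nu(\epsilon)=\inf_q\ \max_{(t,r)\in\bar S,\ \|u\|_{L^2(\nu)}\le\epsilon}\{t-\mathbb E_\nu[q(r-u)]\}.$$

The maximum is over a weakly compact convex set. The objective is affine and weakly continuous in each argument. Sion's minimax theorem therefore exchanges the two operations, and the infimum over $q$ then forces $r=u$.

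This proves the formula with $\bar S$ in place of $S$. Shrinking approximating points toward the origin shows that $S$ gives the same supremum.

The scaling inequality follows from $b\ge0$. Finally, $g=c\,n^{-1/2}\operatorname{sign}w$ and $g'=0$ are feasible for small $c$. Hence $L_n\gtrsim n^{-1/2}$. ∎

### S.2 Proof of Lemma 3.2

We work in the affine hull of $\mathcal C$. Functions in $C_c^\infty((0,1)^d)$ bounded by one are $L^1$-dense among measurable functions bounded by one. The convex hull of their moment vectors is therefore dense in $\mathcal C$, and so contains its relative interior.

The set $\mathcal C_\eta=(1-\eta)\mathcal C+\eta v^\circ$ is a compact subset of that interior. So is its closed $r_0$-neighborhood, for some $r_0>0$. Cover this neighborhood by finitely many simplices with vertices in the relative interior. It then lies in a polytope

$$\operatorname{conv}\{M(\psi_1),\dots,M(\psi_J)\},\qquad \psi_l\in C_c^\infty((0,1)^d),\quad|\psi_l|\le1 .$$

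Triangulating the polytope gives continuous convex weights $\lambda_l(v)$ with $v=\sum_l\lambda_l(v)M(\psi_l)$.

Divide $[0,1)$ into consecutive intervals of lengths $\lambda_l(v)$. Let $\chi_{l,v}$ be the periodic indicator of the $l$th interval, convolved with a smooth probability density supported on $[-\xi,\xi]$. For an integer $N$, set

$$g_v(u)=\sum_l\chi_{l,v}(Nu_1)\,\psi_l(u).$$

Then $|g_v|\le1$, and $v\mapsto M(g_v)\in\mathcal C$ is continuous.

Without the convolution, a Riemann sum gives $M(g_v)=v+O(1/N)$ uniformly in $v$. The convolution changes $g_v$ on a set of measure at most $2J\xi$. We can thus fix $N$ and $\xi$ so that $|M(g_v)-v|\le r_0$ throughout the polytope. For these fixed values, the functions $g_v$ are uniformly bounded in $C^{\beta_q}$.

Given $v_*\in\mathcal C_\eta$, the continuous map $v\mapsto v_*+v-M(g_v)$ sends the closed ball of radius $r_0$ around $v_*$ into itself. Brouwer's theorem gives a fixed point, at which $M(g_v)=v_*$. ∎

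### S.3 Proof of Lemma 3.3

Write $(t,r)$ as a finite convex combination, with weights $\lambda_l$, of the points generated by pairs $(g_l,g_l')$. Put $m=\lceil\beta\rceil$, and tile $\mathbb R^d$ by cubes of side $\rho=\delta_n^{1/\beta_q}\log n$. For large $n$, we have $\delta_n\le\rho\le1$.

On the cube with corner $x_0$, write $\tilde g(u)=g(x_0+\rho u)/\delta_n$. Use Lemma 3.2 to choose $g$ on this cube so that

$$M(\tilde g)=(1-\eta)\sum_l\lambda_lM(\tilde g_l)+\eta v^\circ .$$

Choose $g'$ from the $g_l'$ in the same way. The pieces vanish near the cube boundaries, so they join to functions in $\mathcal G$. Their $C^{\beta_q}$ norms are $O(\delta_n\rho^{-\beta_q})=o(1)$.

On the cube, for $|e|\le\delta_n$, expand $\pi(x,e,z)$ around $(x_0,0)$ to degree $m-1$. The remainder is $O(\mu(x_0)\rho^\beta)$, uniformly in $z$. A monomial $(x-x_0)^ie^{j-1}$ contributes

$$\rho^{d+|i|}\,\delta_n^j\,M_{ij}(\tilde g)/j$$

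to $\Delta g$, which is linear in the moment vector. The polynomial contributions to $\Delta g-\Delta g'-(1-\eta)r$ therefore cancel exactly, including those of $v^\circ$.

Since $\sum_{x_0}\mu(x_0)\rho^d=O(1)$, the remainders total $O(\delta_n\rho^\beta)$. Expanding $w$ gives the same bound for $\theta$. Finally,

$$\delta_n\rho^\beta=n^{-\kappa(1+\beta/\beta_q)}(\log n)^\beta=o(n^{-1/2})$$

by the condition on $\kappa$. ∎

### S.4 Proof of Theorem 3.1(a)

It suffices to prove the claim with $1-3\eta$ in place of $1-\eta$. By Lemma 3.1, choose $(t,r)\in S$ with $\|r\|\le\epsilon_n$ and $t\ge(1-\eta)L_n$. Take $g,g'$ from Lemma 3.3, and put $f=\bar f+g$ and $f'=\bar f+g'$. Since $L_n\gtrsim n^{-1/2}$, for large $n$,

$$\theta(f)-\theta(f')\ge(1-3\eta)L_n,\qquad\|\Delta g-\Delta g'\|\le(1-\eta+o(1))\epsilon_n .\tag{7}$$

**Construct the laws.** Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,\xi]$ and one on $[2\xi,\infty)$. With $e=y-\bar f(x)$, set

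$$a_\pm(z)=\mathbb E_0[\chi(\pm e)\mid z],\qquad\zeta=\frac{\chi(-e)}{a_-(z)}-\frac{\chi(e)}{a_+(z)} .$$

The functions $a_\pm$ lie in $C^{\beta_f}$ and are bounded away from zero, so $\zeta\in C^{\beta_f}$. Almost surely, $a_-=\tau+O(\xi)$ and $a_+=1-\tau+O(\xi)$. For a small fixed $\xi$, we therefore have

$$\mathbb E_0[\zeta\mid z]=0,\qquad\mathbb E_0[\zeta^2\mid z]\le a_-^{-1}+a_+^{-1}\le(1+\eta)/\sigma^2 .$$

Once $\delta_n<\xi$, the function $\zeta$ vanishes on the band and $\mathbb E_0[\zeta\,\mathbf I(y\le f(x))\mid z]=1$.

Define $dP=(1-\zeta\Delta g)\,dP_0$ and $dP'=(1-\zeta\Delta g')\,dP_0$. By (6), their factors converge to $\varphi_0$ in $C^{\beta_f}$. Moreover,

$$P(y\le f(x)\mid z)=\tau+\Delta g-\Delta g=\tau ,$$

and likewise for $(P',f')$. Both pairs thus belong to $\mathcal M_n(P_0)$ for large $n$.

**Compare the laws.** Write $dP/dP'=1+\ell$, where

$$\ell=-\zeta\,(\Delta g-\Delta g')/(1-\zeta\Delta g').$$

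Then $\mathbb E_{P'}\ell=0$ and $\|\ell\|_\infty\to0$. By (7),

$$\limsup_n\,(n+\tilde n)\,\mathbb E_{P'}\ell^2\le4c_\gamma^2(1+\eta)(1-\eta)^2\le4c_\gamma^2(1-\eta).$$

Along any subsequence where $(n+\tilde n)\mathbb E_{P'}\ell^2\to v^2$, the Lindeberg theorem shows that the sample log-likelihood ratio tends to $N(-v^2/2,v^2)$ under $P'$. The total variation distance between the sample laws then tends to $2\Phi(v/2)-1$. Its upper limit is therefore at most $1-2\gamma-c$, where

$$c=2\{\Phi(c_\gamma)-\Phi(c_\gamma\sqrt{1-\eta})\}>0 .$$

Validity at $P'$ now gives $P\{\widehat\theta_-\le\theta(f')\}\ge\gamma+c-o(1)$. Validity at $P$ gives $P\{\widehat\theta_+<\theta(f)\}\le\gamma+o(1)$. With $P$-probability at least $c-o(1)$, the interval contains both values, and (7) completes the proof. ∎

### S.5 Proof of Lemma 3.4

We use Theorem 11.3 of Györfi et al. (2002). It concerns a regression function bounded by $L$, conditional variance at most $v$, and least squares over a $J$-dimensional linear space, truncated at $L$. For any design law, the expected squared $L^2$ error is at most

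$$C\max(v,L^2)\,J(1+\log\tilde n)/\tilde n$$

plus eight times the squared approximation error.

In Stage I, $L\lesssim\mu(x)$, $v\lesssim\mu(x)s^{-d-1}$ and $J\lesssim(\log n/s)^p$. The kernel bias and the approximation error are $O(\mu(x)s^{\beta_f})$, since the probability outside $[-\log n,\log n]^p$ is smaller than every power of $1/n$. Hence

$$\mathbb E\|\widehat p(x,y\mid\cdot)-p(x,y\mid\cdot)\|^2\le\mu(x)\,\widetilde O\big(n^{-2\beta_f/(2\beta_f+\bar d)}\big).$$

Because $\alpha>2d$, the function $\sqrt\mu$ is integrable. The Jensen and Minkowski inequalities give

$$\mathbb E\|\mathcal E\|_n\le\mathbb E\|\mathcal E\|=\delta_n\,\widetilde O\big(n^{-\beta_f/(2\beta_f+\bar d)}\big)=o(n^{-1/2}).$$

For the second claim, put $r_n=n^{-1/2}/\log n$ and set each $r$ to zero outside $[-\log n,\log n]^p$. This changes $\|r\|$ by $o(r_n)$ and cannot increase $\|r\|_n$.

The unit ball of $C^{\beta_f}([0,1]^p)$ has sup-norm entropy $O(u^{-p/\beta_f})$ at radius $u$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (6), our functions have an $r_n$-net, bounded by $C\delta_n$, of log-cardinality $\widetilde O(n^{(1/2-\kappa)p/\beta_f})$.

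For a net element with $\|r\|\ge r_n$, Chernoff's inequality gives

$$P\{\|r\|_n^2<(1-1/\log n)\|r\|^2\}\le\exp(-c\,n^{2\kappa}/\log^4n).$$

The condition on $\kappa$ implies $2\kappa>(1/2-\kappa)p/\beta_f$. A union bound over the net and the triangle inequality prove the claim. ∎

### S.6 Proof of Theorem 3.1(b)

In this proof, $b_\pm$ and $b$ use the true density and the empirical law $\nu$ of the Stage-II instruments. Cauchy–Schwarz gives

$$|\widehat b_\pm(q)-b_\pm(q)|\le\|q\|_n\|\mathcal E\|_n\qquad\text{for every }q.\tag{8}$$

**Coverage.** Condition on $\mathcal D_1$ and these instruments, which fixes $\widehat q$. The variables $s_j=\tau-\mathbf I(y_j\le\bar f(x_j))$ are independent. Their means are $\Delta(f-\bar f)(z_j)$ and their variances are $\sigma^2+O(\delta_n)$.

Put $W=n^{-1}\sum_j\widehat q(z_j)(s_j-\mathbb Es_j)$. By (2) and (8), the event $\theta(f)>\widehat\theta_+$ implies

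$$-W>\|\widehat q\|_n\,(\epsilon_n/2-\|\mathcal E\|_n).$$

This is impossible if $\widehat q=0$. Otherwise, the constraint in Algorithm 1 makes the Berry–Esseen error $O(1/\log n)$. By Lemma 3.4, the event has probability at most $\gamma+o(1)$, uniformly. The other tail is handled identically.

**Length.** The function $b(q)+\epsilon_n\|q\|_n$ is continuous and coercive, so it has an unconstrained minimizer $q_*$. Let $(t_*,r_*)\in\bar S$ attain the supremum in Lemma 3.1. Then

$$t_*\le b(q_*)+\mathbb E_\nu[q_*r_*]\le b(q_*)+\epsilon_n\|q_*\|_n=t_* .$$

Equality forces $q_*=0$ or $q_*/\|q_*\|_n=r_*/\epsilon_n$. By (6), $\max_j|r_*(z_j)|\lesssim\delta_n$. Hence $q_*$ satisfies the constraint in Algorithm 1 for large $n$.

By (8), the reported length is at most $(1+2\|\mathcal E\|_n/\epsilon_n)\,\omega_\nu(\epsilon_n)$. Lemmas 3.1 and 3.4 show that, with probability tending to one,

$$\omega_\nu(\epsilon_n)\le\omega_{P_z}\big((1+o(1))\epsilon_n\big)\le(1+o(1))L_n(P).$$

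Since $\|\mathcal E\|_n/\epsilon_n=o_P(1)$, the result follows. ∎

### S.7 Proof of Theorem 3.2

Taylor's theorem gives, uniformly in $x$ and $|t|\le1$,

$$R_q(x,t)=\sum_{j=1}^k a_j(x;q)\,t^j+O\big(\|q\|\,\mu(x)\,|t|^{k+1}\big).$$

Here $a_1=w-Q_q(\cdot,0)$, and $a_j=-\partial_e^{j-1}Q_q(\cdot,0)/j!$ for $j\ge2$.

If $q$ is feasible in (4), then $b(q)=O(\delta_n^{k+1})=o(n^{-1/2})$. Thus $\limsup\sqrt nL_n\le2c_\gamma\sqrt{V_k}$.

Conversely, suppose $\sqrt nL_n\to L<\infty$ along a subsequence. Choose $q_n$ within $1/n$ of the infimum in (3). Then $\|q_n\|=O(1)$ and $b(q_n)=O(n^{-1/2})$. Passing to a further subsequence, let $q_n$ converge weakly to $q$.

Since $R_q(x,0)=0$, the oscillation of $R_q(x,\cdot)$ bounds its absolute value. Equivalence of norms on polynomials of degree at most $k$ gives

$$\sum_{j=1}^k\delta_n^j\int|a_j(x;q_n)|\,dx\lesssim b(q_n)+\delta_n^{k+1}=o(\delta_n^k).$$

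Each integral therefore tends to zero. Weak convergence gives $a_j(x;q_n)\to a_j(x;q)$ for every $x$. By Fatou's lemma and continuity in $x$, all $a_j(\cdot\,;q)$ vanish, so $q$ is feasible. Weak lower semicontinuity of the norm gives

$$L\ge2c_\gamma\sigma\|q\|\ge2c_\gamma\sqrt{V_k}.$$

In particular, no such subsequence exists when $V_k=\infty$. ∎

### S.8 Proof of Corollary 3.1

The feasible sets in (4) are nested and weakly closed. If $V_k$ were bounded, weak compactness would give a single $q$ feasible for every $k$. Analyticity would then force $Q_q(x,e)=w(x)$ for all real $e$. But the polynomial envelope gives $Q_q(x,e)\to0$ as $|e|\to\infty$. Hence $w=0$, a contradiction.

Now suppose $\widehat\theta$ is uniformly root-$n$ consistent on a neighborhood. Then $\widehat\theta\pm C/\sqrt n$ is valid there for some $C$. Choose $k$ with $c_\gamma\sqrt{V_k}>2C$, and take $\kappa\in(1/(2k+2),1/(2k))$. Take $\beta$ large enough for Theorems 3.1(a) and 3.2.

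The two pairs constructed in S.4 converge to $(P_0,\bar f)$ in the stated norms, so they eventually lie in the neighborhood. Their argument shows that the interval's deterministic length $2C/\sqrt n$ is eventually at least $L_n/2$. This contradicts Theorem 3.2. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* 80.

Chen, X., Pouzo, D. and Powell, J. L. (2019). Penalized sieve GEL for weighted average derivatives of nonparametric quantile IV regressions. arXiv:1902.10100.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.

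Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22.

Feng, X., Jiang, X., Jiao, Y., Kang, L. and Liu, J. (2026). Conditional diffusion for nonparametric instrumental variable quantile regression. arXiv:2608.08204.

Gamkrelidze, R. V. (1978). *Principles of Optimal Control Theory*. Plenum.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Horowitz, J. L. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica* 75.

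Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. Preprint.

Liu, Y., Chang, X. and Hu, Q. (2026). Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics* 170.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.
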